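# What Simple Examples Can Decide: The Recursive Languages That Are Easy Under Every Universal Distribution Form PSPACE ∩ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Vitányi equip a polynomial time learner with examples drawn from the universal distribution $\mathbf m$. This source is not computable, and we determine how much computing power it carries. An algorithm asks for examples up to a length of its choice, and longer examples are discarded unread. We prove that a recursive language can be decided in probabilistic polynomial time from such examples, for every choice of $\mathbf m$, iff it belongs to PSPACE ∩ P/poly. The algorithm and its exponent may depend on $\mathbf m$.

For every $\mathbf m$, any table of polynomial size that is computable in polynomial space can be recovered from the examples as a single answer, with high probability. For a suitable $\mathbf m$, no other recursive table can. The main tool is a game in which a player contributes an arbitrarily small constant fraction of the elements of an unordered set, and still makes that set reveal the truth values of quantified Boolean formulas.

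The same game shows that EXPSPACE reduces nonadaptively, in exponential time, to the set of strings that are random for prefix complexity. This was previously known for the exponential time hierarchy. With an upper bound of Allender, Friedman and Gasarch, we obtain a second characterization. A recursive language is in $\mathrm{SPACE}(2^{O(n)})$ iff, for every optimal prefix machine, it reduces nonadaptively in time $2^{O(n)}$ to the random strings.

## 1. Introduction

M. Li and P. Vitányi [LV] relaxed Valiant's demand that a learner succeed under all distributions. Their learner draws its examples from one fixed source, the universal distribution $\mathbf m$, which gives a string $x$ probability about $2^{-K(x)}$. They describe this source as an oracle, or as a table that is prepared once and consulted with coin flips. Two questions about the source itself remain.

(1) The distribution $\mathbf m$ is not computable. Its examples may therefore carry the results of computations that the learner could never perform. Which computations?

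(2) The distribution $\mathbf m$ is determined only up to a constant factor. Which part of its power is independent of that choice? Is this part lost when the source is replaced by a feasible one?

If the distribution may be designed for the language, examples are as good as polynomial advice [P]. For a universal source, the closest work concerns queries to the set $R_U$ of strings that are random for an optimal prefix machine $U$. Its study as an oracle began in [ABKMR], and [ABK] proposed to consider the recursive languages that reduce to it for *every* machine.

For nonadaptive polynomial time reductions, this class contains BPP [BFKL] and is contained in PSPACE [AFG]. Allender [Al] conjectured that it equals BPP. Hirahara [H1] gave strong evidence against this by reducing the exponential time hierarchy nonadaptively to $R_U$ in exponential time. To our knowledge, the gap between that hierarchy and exponential space has remained open. For adaptive reductions see [H2], and for dependence on the machine under plain complexity see [M].

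### 1.1. A Characterization

We answer both questions for recursive languages and tables. What all universal distributions have in common is exactly the power of a polynomial size table precomputed in polynomial space. A polynomial time sampler can supply this power only if $\mathrm{SPACE}(2^{O(n)})=\mathrm{BPTIME}(2^{O(n)})$.

The difficulty is in recognizing the table. The right table for length $n$ has complexity $O(\log n)$, so it shows up in a polynomial sample. So do its complement and many other wrong tables, possibly with higher probability.

One can let the candidates debate, since the best reply to a simple move is again simple. But universality only promises the reply a constant fraction of the probability of the move it answers. After more than $O(\log n)$ rounds, the replies may be too rare to be seen. Polynomial space needs polynomially many rounds.

We view the enumeration of $\mathbf m$ as a game. A teacher, who knows the truth, may contribute a small constant fraction of the frequent strings. An opponent contributes the rest. The algorithm sees neither the authors of the strings nor their order.

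We make every string record the strings it claims to come after. If many of the opponent's strings are backdated, the teacher can ignore them, and she saves enough to pay for a fresh start. If few are backdated, the strings are almost linearly ordered, and this forces a long debate which she wins. In both cases her share drops a little. Repeating the construction a constant number of times makes her share as small as we like.

Several ingredients are borrowed. Recording predecessors goes back to Lamport [La], and intersecting quorums in a graph of messages are used in distributed agreement, for instance in [KKNS]. Deciding a formula by a debate is the method of refereed games [FK]. Our upper bound adapts the games and the priority argument of [AFG].

### 1.2. Basics of Sampling

(1) A *distribution* is a function $\mu$ from binary strings to nonnegative reals with total mass $\|\mu\|\le 1$. As in [LV], the missing mass belongs to an undefined outcome $u$. A distribution is *enumerable* if an algorithm approximates it from below. An enumerable distribution $\mathbf m$ is *universal* if for each enumerable distribution $\nu$ there is a constant $c$ with $c\,\mathbf m\ge\nu$.

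(2) A prefix machine $U$ is *optimal* if its complexity function $K_U$ is minimal up to an additive constant. By the coding theorem, $2^{-K_U}$ is then universal [LV2]. We put $R_U=\{x:K_U(x)\ge |x|\}$.

(3) An algorithm that *samples from* $\mu$ is a probabilistic algorithm with one extra instruction. It writes $1^k$, and receives each string $x$ with $|x|\le k$ with probability $\mu(x)$. With the remaining probability it receives $u$. The calls are independent. This is the procedure of [LV], in which examples outside a prescribed domain are discarded.

(4) $\mathrm{BPP}[\mu]$ is the class of languages decided, with error at most $1/3$, by polynomial time algorithms that sample from $\mu$.

(5) A *table* is a function $F$ from positive integers to strings, with $|F(n)|$ bounded by a polynomial in $n$. It is a *polynomial space table* if $F(n)$ is computable in space polynomial in $n$.

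Truth of closed quantified Boolean formulas in prenex form is PSPACE-complete [SM]. For a list $\Phi$ of such formulas, let $\mathrm{val}(\Phi)$ be the string of their truth values. For each polynomial space table $F$, we can compute from $1^n$ in polynomial time a list $\Phi_n$ with $\mathrm{val}(\Phi_n)=F(n)10\cdots0$. By padding, we may assume that the length of $\Phi_n$ is an increasing polynomial in $n$.

### 1.3. Outline of the Paper

Section 2 solves the game, and makes no use of Kolmogorov complexity. Section 3 uses the game to recover polynomial space tables from every universal distribution. Section 4 constructs a universal distribution that yields nothing more among recursive languages, which completes the characterization. Section 5 applies the game to the oracle $R_U$.

## 2. A Game on Unordered Sets

**Notation.** The parameters of the game are a list $\Phi$ of total length $s\ge1$, and a positive integer $T$, the *horizon*.

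**Definition.** A *scheme* consists of two nonzero polynomials $\ell(s,T)$ and $\beta(s)$ with nonnegative integer coefficients, and two algorithms that are given $\Phi$ and $T$. The strings of length $\ell(s,T)$ are called *tokens*.

The *referee* maps a set of fewer than $T$ tokens to a string, in time polynomial in $s+T$. The *teacher*, who has no time bound, is given a sequence of fewer than $T$ distinct tokens. She either *passes* or *demands* a token not in the sequence.

A *play* is a sequence of at most $T$ distinct tokens, built one token at a time. If the teacher demands a token, that token comes next and is called her *own*. If she passes, any new token may come next, and it is called *foreign*. The scheme has *rate* $a$ if every play, of any length $t\le T$, satisfies the following.

(S1) If $t<T$ and the teacher passes on the play, then the referee outputs $\mathrm{val}(\Phi)$ on its set of tokens.

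(S2) The play contains at most $at+\beta(s)$ own tokens.

It is essential that $\beta$ does not depend on $T$.

**Theorem 1.** *For each integer $I\ge2$ there is a scheme of rate $1/I$. It can be found effectively from $I$.*

We start with a rewritable register, in the manner of write-once memories [RS].

**Lemma 1.** *There is a scheme of rate $1/2$.*

**Proof.** Let $\Phi$ contain $r$ formulas, and put $\ell=s+T$ and $\beta=1$. The referee outputs the bitwise sum modulo 2 of the $r$-bit prefixes of the tokens. If this sum is right, the teacher passes. Otherwise she demands an unused token whose prefix corrects the sum. No two own tokens are consecutive. □

**Lemma 2.** *From a scheme of rational rate $a$, with $0<a\le1/2$, one can effectively construct a scheme of rate $a(1-a/32)$.*

Each application of Lemma 2 raises the reciprocal of the rate by at least $1/32$, so Theorem 1 follows. The rest of this section proves Lemma 2. We call the given scheme the *inner* scheme, and write $\beta=\beta(s)$ for its additive term.

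### 2.1. The Calendar and the Nodes

Fix an integer $D\ge128/a^2$ such that $aD/4$ is an integer. Put

$$p=D\beta,\qquad B=Dp,\qquad N=4s,\qquad C=aNB/16 .$$

Divide the nonnegative integers into consecutive *cycles* of length $NB+C$. A cycle consists of $N$ *blocks* of length $B$, numbered $0,\ldots,N-1$, followed by a *recess* of length $C$. A block consists of $D$ *periods* of length $p$. The inner scheme will always be used with horizon $p$.

Nodes are defined inductively. A *node* $v$ consists of:

(1) a set $V$ of fewer than $T$ nodes, the *view* of $v$, which includes the view of each of its members;

(2) an inner token;

(3) a *pointer* to a member of $V$, or no pointer;

(4) one bit $b_v(w,\phi)$ for each $w\in V$ and each formula $\phi$ in $\Phi$.

Write $w<v$ if $w$ is in the view of $v$. This is a strict partial order. The *stamp* of $v$ is the size of its view.

Although the definition is recursive, nodes have short unique codes. List $V\cup\{v\}$ by increasing stamp. Describe each entry by a record that refers to the members of its view by their positions in the list. These members have smaller stamps, so their positions are already fixed. Order entries of equal stamp lexicographically by their records.

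There are at most $T$ records, each of length $O(sT)$ plus the length of an inner token. Pad the codes to a common polynomial length, which is the token length of the new scheme. In polynomial time we can recognize codes, and compute from the code of $v$ the codes of all members of its view.

We first treat *node plays*. These are plays of nodes in which every node comes after all members of its view. The *time* of a node is the number of nodes before it. Thus

$$\text{stamp}(v)\le\text{time}(v). \tag{1}$$

A node placed during a block is *prompt* if its stamp and its time lie in the same period. Otherwise it is *late*. The referee sees stamps, but not times.

### 2.2. The Referee

The referee is given a set of $t$ nodes that includes the view of each of its members.

**Case 1: $t$ lies in a period.** He collects the inner tokens of the nodes with stamps in that period, and outputs the answer of the inner referee.

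**Case 2: $t$ lies in a recess.** For $0\le q<N$, *layer* $q$ is the set of nodes whose stamps lie in block $q$ of the current cycle.

A *track* is a sequence $X=(x_0,\ldots,x_N)$ of nodes in which each $x_{q+1}$ points to $x_q$. Its last node determines it, so there are at most $t$ tracks. The track *crosses* layer $q$ if at least $3B/4$ nodes $w$ of that layer satisfy

$$x_q\le w<x_{q+1}.$$

A track is *admissible* if it crosses at least $3N/4$ layers.

Two tracks $X,Y$, possibly equal, *meet* at $q$ if $x_q<y_{q+1}$ and $y_q<x_{q+1}$. For a formula $\phi$ in $\Phi$, their meetings assign values to its variables in the order of quantification. If $q$ is their $j$th meeting, the $j$th variable receives

$$b_{x_{q+1}}(y_q,\phi)\ \text{ if it is existential},\qquad b_{y_{q+1}}(x_q,\phi)\ \text{ if it is universal}. \tag{2}$$

We say that $X$ *beats* $Y$ on $\phi$ if all variables receive values and these values satisfy the matrix of $\phi$. The referee declares $\phi$ true iff some admissible track beats every admissible track on $\phi$.

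Both cases take polynomial time.

### 2.3. The Teacher

Every own node has the whole preceding play as its view. It is therefore new, and its stamp equals its time. Components that we do not specify are filled in by a fixed convention.

**Teaching Algorithm.** Let the play have $t$ nodes.

(1) If $t$ lies in the first period of block $q$, demand a node. So the teacher fills this whole period. Call its first node $h_q$.

(2) If $t$ lies in another period, list the inner tokens of the prompt nodes placed in this period, omitting repetitions. Consult the inner teacher on this list. If she passes, pass. Otherwise demand a node carrying the inner token that she demands.

(3) If $t$ is the first time of a recess, demand a node, and call it $h_N$.

(4) At the other times of the recess, let $\lambda$ be the number of late nodes placed in the blocks of this cycle. If $\lambda>NB/16$, demand a node. Otherwise pass.

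It remains to describe the nodes $h_q$. Each $h_{q+1}$ points to $h_q$, so $H=(h_0,\ldots,h_N)$ is a track. For each $\phi$, fix a winning strategy in the usual game on its quantifiers. It belongs to the existential player if $\phi$ is true, and to the universal player otherwise. The teacher takes that role.

When she creates $h_{q+1}$, she considers each node $w$ in its view from which $q$ pointers can be followed. This gives nodes $w_0,\ldots,w_q=w$. Together with $h_0,\ldots,h_q$, they determine the meetings at indices below $q$, and hence by (2) the values of an initial segment of the variables. If there is a next variable and it belongs to her role, she sets $b_{h_{q+1}}(w,\phi)$ to the value prescribed by the winning strategy.

**Claim 1.** A node play of length $t$ has at most $a(1-a/32)\,t+NB+C$ own nodes.

**Proof.** Consider a complete cycle. Step (1) contributes $Np$ own nodes.

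In Step (2), a foreign node is placed only when the inner teacher passes. Hence the list of each period is a play of the inner scheme. By (S2), these periods together contribute at most $a(NB-\lambda)+N(D-1)\beta$ own nodes.

The recess contributes one own node if $\lambda\le NB/16$, and $C<a\lambda$ own nodes otherwise. The total is therefore at most

$$aNB+Np+ND\beta=NB\Big(a+\frac2D\Big)\le aNB\Big(1+\frac a{64}\Big)\le a\Big(1-\frac a{32}\Big)(NB+C).$$

The last, incomplete cycle contributes at most $NB+C$. □

Now we verify (S1). Suppose the teacher passes in Step (2). By (1), the nodes with stamps in the current period are exactly the prompt nodes placed in it. So the referee uses the same inner tokens as the teacher, and he is right by (S1) for the inner scheme.

For the next three claims, suppose she passes in Step (4). Then $\lambda\le NB/16$.

**Claim 2.** The track $H$ is admissible.

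**Proof.** Let $w$ be a prompt node placed in block $q$. It lies in layer $q$, and $w<h_{q+1}$. We show that $h_q\le w$.

This is clear if $w$ was placed in the first period of the block. Otherwise, promptness implies that the view of $w$ omits at most $p-1$ earlier nodes. So the view contains one of the $p$ nodes of the first period, and hence contains $h_q$.

Thus $H$ crosses layer $q$ unless more than $B/4$ late nodes were placed in block $q$. There are at most $4\lambda/B\le N/4$ such blocks. □

**Claim 3.** Any two admissible tracks meet at least $s$ times.

**Proof.** Call a layer *thin* if it has fewer than $3B/2$ nodes. A layer has at most $B$ prompt nodes. By (1), each of its other nodes is a late node of this cycle or was placed in the current recess. Over all layers there are at most $\lambda+C\le3NB/32$ such nodes. So at most $3N/16$ layers are not thin.

Two admissible tracks $X,Y$ cross at least $N/2$ common layers. At least $5N/16\ge s$ of these are thin. In a thin layer $q$, any two sets of at least $3B/4$ nodes intersect. So some $w$ satisfies $x_q,y_q\le w$ and $w<x_{q+1},y_{q+1}$. Hence the tracks meet at $q$. □

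**Claim 4.** The referee outputs $\mathrm{val}(\Phi)$.

**Proof.** Fix $\phi$, which has at most $s$ variables, and let $W$ be an admissible track. By Claims 2 and 3, the meetings of $H$ and $W$ assign values to all variables. Put $H$ in the winning role. At a meeting $q$, the node $w_q$ is in the view of $h_{q+1}$. So every value chosen by $H$ follows the winning strategy.

If $\phi$ is true, then $H$ beats every admissible track. If $\phi$ is false, then no admissible track beats $H$. In both cases the referee is right. □

### 2.4. From Nodes to Tokens

A foreign token need not be a code, and a code may arrive before the codes of its view. Call a node *grounded* in a set of tokens if the set contains its code and the codes of all members of its view. The new referee applies Section 2.2 to the grounded nodes.

The new teacher maintains a node play, and repeats the following.

(1) Suppose the teacher of Section 2.3 demands $v$. If the code of $v$ is not yet among the tokens, demand it. In either case append $v$ to the node play.

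(2) Suppose she passes. If some unlisted node has its code among the tokens and its view inside the node play, append that node. If there is none, pass.

The node play is never longer than the token play, and each own token gives an own node. So Claim 1 gives (S2), with additive term $NB+C$. This is a polynomial in $s$ alone.

When the new teacher passes, induction on stamps shows that the node play consists of exactly the grounded nodes. So (S1) holds as well. This proves Lemma 2 and Theorem 1. □

**Remark.** If a play of a scheme of rate $1/I$ has $g$ own and $k$ foreign tokens, then $g\le(g+k)/I+\beta$. Since $I\ge2$,

$$g\le 2k/I+2\beta. \tag{3}$$

## 3. Recovering Tables from Simple Examples

The following standard consequence of universality lets the teacher place her tokens in $\mathbf m$.

**Lemma 3.** *Let $\mathbf m$ be universal. Let $\nu_2,\nu_3,\ldots$ be nonnegative functions on strings, enumerable uniformly in the index, with $\|\nu_I\|\le24/I$. Then $\mathbf m\ge\nu_I$ for some $I$.*

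**Proof.** The function $\nu=\frac1{24}\sum_{d\ge1}2^d\nu_{4^d}$ is an enumerable distribution. Let $c\,\mathbf m\ge\nu$, and take $I=4^d$ with $2^d\ge24c$. □

**Theorem 2.** *Let $\mathbf m$ be universal and let $F$ be a polynomial space table. There is a polynomial time algorithm that samples from $\mathbf m$ and, on input $1^n$, outputs $F(n)$ with probability at least $1-2^{-n-2}$.*

**Proof.** For each $I\ge2$ we enumerate a function $\nu_I$, using the scheme of rate $1/I$. For each $n$ we run one play, with the list $\Phi_n$ of Section 1.2. Let $s$ be the length of this list, and put

$$T=In^2\beta(s),\qquad\theta=1/T.$$

Fix a polynomial time encoding $\langle\cdot,\cdot,\cdot\rangle$ of triples. The *weight* of a token $\tau$ is

$$W(\tau)=\sum_{i=1}^I\mathbf m(\langle n,\tau,i\rangle).$$

**Enumeration Algorithm.** Dovetail the following over all $n$, starting from $\nu_I=0$. Repeat while the play has fewer than $T$ tokens.

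(1) If the teacher demands $\tau$, append it and set $\nu_I(\langle n,\tau,1\rangle)=2\theta$.

(2) If she passes, enumerate $\mathbf m$ until some token $\tau$ outside the play has current weight greater than $\theta$. Append it. Choose $i$ for which the current value of $\mathbf m(\langle n,\tau,i\rangle)$ is least, and set $\nu_I(\langle n,\tau,i\rangle)=2\theta/I$.

Let $w_n$ be the total $\mathbf m$-mass of the triples with first entry $n$. Then $\sum_n w_n\le1$, and play $n$ has $k\le w_n/\theta$ foreign tokens. By (3), it uses mass at most

$$2\theta g+\frac{2\theta k}I\le\frac{6\theta k}I+4\theta\beta(s)\le\frac{6w_n}I+\frac4{In^2}.$$

Hence $\|\nu_I\|\le13/I$. By Lemma 3, we can fix $I$ with $\mathbf m\ge\nu_I$.

For this $I$, every token of the play has weight at least $(1+1/I)\theta$. An own token has weight at least $2\theta$. For a foreign token, the $I-1$ triples that were not chosen already had mass at least $(1-1/I)\theta$, and the chosen triple has mass at least $2\theta/I$.

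The weights sum to at most 1, so the play never reaches $T$ tokens. The enumeration therefore ends by waiting forever in Step (2). Let $S$ be the final set of tokens. The teacher passes, so the referee outputs $\mathrm{val}(\Phi_n)$ on $S$. Moreover,

$$W(\tau)\ge(1+1/I)\theta\ \text{ for }\tau\in S,\qquad W(\tau)\le\theta\ \text{ for }\tau\notin S. \tag{4}$$

**Decoding Algorithm.** Let $\ell$ be the token length. Draw $O(I^2T^2(\ell+n))$ examples, with a length bound that admits all triples $\langle n,\tau,i\rangle$ above. Keep the tokens whose empirical weight exceeds $(1+1/(2I))\theta$. Run the referee on them, and remove the padding from his answer.

By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n-2}$ all $2^\ell$ empirical weights are within $\theta/(3I)$ of the true weights. By (4), the tokens kept are then exactly those in $S$. □

**Remark.** The gap in (4) is a constant factor. So Theorem 2 also holds if the examples come from $\mathbf m$ conditioned on length at most $k$. The normalizing constant tends to $\|\mathbf m\|$ as $k$ grows, and a sufficiently good rational approximation of this limit can be built into the algorithm.

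## 4. A Universal Distribution That Gives Nothing More

**Theorem 3.** *There is a universal distribution $\mathbf m^*$ such that every recursive language in $\mathrm{BPP}[\mathbf m^*]$ is in PSPACE.*

The proof follows the plan of [AFG]. The new difficulty is that a sampling algorithm is affected by mass spread over exponentially many strings. We replace such mass by a short list, using the sampling argument of Lipton and Young [LY].

### 4.1. A Game in Polynomial Space

Let $M$ be a sampling algorithm with a polynomial clock, and let $T=T(x)>|x|$ be its time bound on input $x$. We may regard a run as a function of $T$ coin flips and $T$ independent outcomes in $\{0,1\}^{\le T}\cup\{u\}$. A call with a smaller length bound turns a longer outcome into $u$. Let $\mathrm{acc}_x(\mu)$ be the probability of acceptance when sampling from $\mu$.

A *test* is a 0-1 function of one outcome, obtained from the output of $M$ by fixing the coins and the other $T-1$ outcomes. There are at most $2^{3T^2-1}$ tests. By changing the outcomes one at a time, we get

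$$|\mathrm{acc}_x(\mu)-\mathrm{acc}_x(\mu')|\le T\max_{\text{tests }f}|E_\mu f-E_{\mu'}f|. \tag{5}$$

**Lemma 4.** *Let $\pi$ be a distribution of total mass 1 on $\{0,1\}^{\le T}$. There is a list of $2T^4$ strings from its support on which the average of each test $f$ is within $1/T$ of $E_\pi f$.*

**Proof.** Draw the list from $\pi$. By Hoeffding's inequality, it fails with probability at most $2^{3T^2}e^{-4T^2}<1$. □

**Definition.** Let $\mu$ have finite support, rational values, and mass at most $1/2$. Let $r<T$ be a nonnegative integer, and let $0<\varep_0\le 1/16$ be rational; we write $\varepsilon=\varep_0$ and $\delta=\varepsilon/T$. A *unit* is a list of $2T^4$ strings with lengths in $(r,T]$, with mass $\delta$ divided equally among its entries.

The game $G(x,\mu,r,\varepsilon)$ has two players, 0 and 1. Each may place at most $T$ units. The position is $\mu$ plus the units placed so far. Player 1 *leads* if $\mathrm{acc}_x$ of the position is at least $1/2$. Otherwise player 0 leads. The player who does not lead must place a unit, and loses if he has none left.

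The game has at most $2T$ moves, so one player has a winning strategy. The winner and such a strategy are computable from the parameters.

For fixed $M,\mu,r,\varepsilon$, the winner is computable from $x$ in polynomial space. Indeed, positions have polynomial descriptions. Their acceptance probabilities can be summed exactly in polynomial space, using a common denominator, and we search the game tree depth first.

### 4.2. The Construction

Fix an optimal machine $U$ and let $\mathbf m_0=2^{-K_U}/8$. Enumerate $\mathbf m_0$ by one rational increment per stage, so that each string receives only finitely many increments. We build an increasing sequence of finite distributions $\mu$, starting from 0, whose limit will be $\mathbf m^*$.

List all pairs consisting of a clocked sampling algorithm $M$ and a partial recursive 0-1 function $\varphi$. The $j$th pair is *requirement* $j$. It has a *floor* $r_j$, a *budget* $\varepsilon_j$, and a *snapshot* $\mu_j$. It is either *searching*, or *playing* on an input $x$. In the latter case it *owns* the lengths in $(r_j,T(x)]$.

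To *reset* $j$, make it searching and set $\mu_j=\mu$. Let $r_j$ be the largest length owned by a requirement of smaller index, or 0 if there is none. If this is the $i$th reset in the whole construction, set $\varepsilon_j=2^{-i-3}$.

A requirement *acts* when it is reset, starts a game, gives up a game, or adds a unit to $\mu$.

**Stage $t$.** Add the next increment of $\mathbf m_0$ to $\mu$, say on the string $y$. Then visit $j=1,\ldots,t$ in order, and apply the first case that fits.

(1) *$j=t$, or a requirement of smaller index has acted in this stage, or $|y|\le r_j$.* Reset $j$.

(2) *$j$ is searching.* If $\|\mu-\mu_j\|>\varepsilon_j/2$, set $\mu_j=\mu$. Otherwise look for $x$ with $|x|\le t$ and $T(x)>r_j$, such that $\varphi(x)$ converges within $t$ steps and differs from the winner $b$ of $G(x,\mu_j,r_j,\varepsilon_j)$. If there is one, start this game on the side of $b$, and continue as in (3).

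(3) *$j$ is playing.* Its *outside mass* is the part of $\mu-\mu_j$ that lies on its owned lengths and was not placed by $j$ in this game. If the outside mass exceeds $\varepsilon_j$, give up the game, set $\mu_j=\mu$, and return to searching. Otherwise make the following moves as long as one is possible.

- If $b$ does not lead, play the unit prescribed by the winning strategy, and also add it to $\mu$.
- If $b$ leads and at least $\delta$ of the outside mass has not yet been entered in the game, take a portion of it of mass $\delta$. Apply Lemma 4 to this portion, normalized. Enter the resulting unit as the opponent's move, leaving $\mu$ unchanged.

These moves are legal. Player $b$ follows a winning strategy, and outside mass at most $\varepsilon_j$ supplies at most $T$ units.

**Claim 1.** At all times $\|\mu\|\le1/2$.

**Proof.** At the end of each stage, the owned intervals are disjoint. A game starts with outside mass at most $\varepsilon_j/2$. While it continues, only $\mathbf m_0$ adds outside mass: requirements of larger index work above its interval, and an action of smaller index resets it.

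So a game that is given up has received more than $\varepsilon_j/2$ from $\mathbf m_0$ on its owned lengths since it started. It has placed at most $\varepsilon_j$. Each increment of $\mathbf m_0$ is counted for at most one game. Hence these games together place at most $2\|\mathbf m_0\|\le1/4$.

Every other game was ended by a reset or is still running. There is at most one such game for each budget assigned, and the budgets sum to $1/8$. Finally, $\|\mathbf m_0\|\le1/8$. □

Thus $\mathbf m^*$ is an enumerable distribution. It is universal because $\mathbf m^*\ge\mathbf m_0$.

**Claim 2.** Each requirement acts finitely often and changes its snapshot finitely often.

**Proof.** Use induction on $j$. After the requirements of smaller index have stopped acting, $r_j$ is constant. Only finitely many increments of $\mathbf m_0$ concern lengths at most $r_j$. So $j$ has a last reset.

After that, $\varepsilon_j$ is fixed. Each change of snapshot, including each time a game is given up, requires $\|\mu\|$ to have grown by more than $\varepsilon_j/2$. By Claim 1 this happens finitely often. Each game has finitely many moves. □

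**Proof of Theorem 3.** Let $M$ decide a recursive language $A$ when sampling from $\mathbf m^*$. Let $\varphi$ be the characteristic function of $A$, and let $j$ be the requirement for this pair. By Claim 2, it eventually stays in one game forever, or searches forever with a fixed snapshot.

Suppose it stays in a game on $x$. Let $\tilde\mu$ be the last position of that game. In this position $b\ne\varphi(x)$ leads. On lengths at most $r_j$, both $\mathbf m^*$ and $\tilde\mu$ equal $\mu_j$, since any change there causes a reset.

On the owned lengths, the two differ in two ways. At most $T$ portions were replaced by units of the same mass, each changing the expectation of a test by at most $\delta/T$. Also, outside mass of at most $\delta$ was never entered. By (5),

$$|\mathrm{acc}_x(\mathbf m^*)-\mathrm{acc}_x(\tilde\mu)|\le2\delta T=2\varepsilon_j\le1/8.$$

So $M$ gives the wrong answer $b$ with probability at least $3/8$, a contradiction.

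Hence $j$ searches forever, with fixed $\mu_j,r_j,\varepsilon_j$. Then $\varphi(x)$ equals the winner of $G(x,\mu_j,r_j,\varepsilon_j)$ whenever $T(x)>r_j$. This covers all but finitely many $x$, so $A$ is in PSPACE. □

### 4.3. The Characterization

**Theorem 4.** *For a recursive language $A$, the following are equivalent.*

(i) *$A\in\mathrm{BPP}[\mathbf m]$ for every universal distribution $\mathbf m$.*

(ii) *$A\in\mathrm{BPP}[\mathbf m^*]$.*

(iii) *$A\in\mathrm{PSPACE}\cap\mathrm{P/poly}$.*

**Proof.** Clearly (i) implies (ii).

Assume (ii). Then $A$ is in PSPACE by Theorem 3. For P/poly we use Adleman's argument [Ad]. Reduce the error on inputs of length $n$ below $2^{-n}$, and fix coins and examples that work for all these inputs.

Assume (iii). Let $F(n)$ be the lexicographically first smallest circuit for $A$ on length $n$. It has polynomial size, and exhaustive search finds it in polynomial space. Recover it by Theorem 2 and evaluate it on the input. This gives (i). □

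The same holds for tables. Suppose a recursive table $F$ can be recovered with probability $2/3$ in polynomial time by sampling from $\mathbf m^*$. Apply Theorem 3 to the language of pairs $(1^n,z)$ with $z$ a prefix of $F(n)$. It follows that $F$ is a polynomial space table.

**Corollary 1.** *All languages in Theorem 4 can be decided in probabilistic polynomial time with coin flips alone iff $\mathrm{SPACE}(2^{O(n)})=\mathrm{BPTIME}(2^{O(n)})$.*

**Proof.** The unary version of a language in $\mathrm{SPACE}(2^{O(n)})$ is in PSPACE ∩ P/poly. If it is in BPP, the original language is in $\mathrm{BPTIME}(2^{O(n)})$. The reverse inclusion of classes always holds.

Conversely, assume the classes are equal. Bit $i$ of a polynomial space table $F(n)$, with $n$ and $i$ given in binary, is then computable with bounded error in time polynomial in $n$. Amplify, and apply this to the table of circuits above. □

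**Remark.** The quantifier over $\mathbf m$ matters. Let $\varphi_i$ be the $i$th partial recursive 0-1 function. Once it has converged on all inputs of length $n$, find its first smallest circuit $C$ for that length. Add to $\langle i,n,C\rangle$ twice the total $\mathbf m_0$-mass of the triples $\langle i,n,\cdot\rangle$.

Together with $\mathbf m_0$, this gives a universal distribution. The right circuit has at least two thirds of the mass of its triples, and for fixed $i$ this mass is at least inverse polynomial in $n$. So under this distribution every recursive language in P/poly is easy.

## 5. Random Strings as an Oracle

We now replace examples by queries to $R_U$. Tokens are long, so we represent each by a set of short strings. Recovering long simple strings from such an oracle by decoding is in the spirit of [H1]. Here we need a code that loses only a constant factor.

We use Sudan's algorithm [Su] in the following form. Given $P$ points in $\mathbb F^2$, with $\mathbb F$ a finite field, one can list all polynomials of degree at most $\ell$ that pass through more than $2\sqrt{\ell P}$ of the points. The time is polynomial in $P$, $\ell$ and $|\mathbb F|$.

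**Definition.** Let $Q\ge2$ be a power of 2, and let $q$ be the least power of 2 greater than $16\ell Q^2$. Regard $\tau\in\{0,1\}^\ell$ as the coefficient sequence of a polynomial $p_\tau$ over $\mathbb F_q$. For $y\in\mathbb F_q$, let $[y]$ be its first $\log Q$ bits. Put

$$\Gamma(\tau)=\{(x,c,d,[c\,p_\tau(x)+d]) : x,c,d\in\mathbb F_q\}.$$

This is a set of $2^e/Q$ strings of length $e=3\log q+\log Q$.

**Lemma 5.** *Let $Y\subseteq\{0,1\}^e$ have density $\rho<1/4$. Then at most $4\rho Q$ strings $\tau$ satisfy $\Gamma(\tau)\subseteq Y$. Given $Y$, they can be listed in time polynomial in $q$.*

**Proof.** Let $\rho_x$ be the density of $Y$ among the strings with first component $x$. Let $\Lambda_x$ be the set of $y$ such that $(x,c,d,[cy+d])\in Y$ for all $c,d$.

Among the strings with first component $x$, the set belonging to one $y$ has density $1/Q$. By pairwise independence, two such sets intersect in density $1/Q^2$. So $k\le Q$ of them cover density at least

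$$\frac kQ-\frac{k^2}{2Q^2}\ge\frac k{2Q}.$$

Call $x$ *good* if $\rho_x\le2\rho$. At least $q/2$ values of $x$ are good. Since $2\rho<1/2$, each good $x$ has $|\Lambda_x|\le4\rho Q$.

If $\Gamma(\tau)\subseteq Y$, then $p_\tau(x)\in\Lambda_x$ for all $x$. Suppose there were $\lfloor4\rho Q\rfloor+1\le Q$ such strings $\tau$. Two of their polynomials agree at fewer than $\ell$ points, and $\ell Q^2/2<q/2$. So they would all take distinct values at some good $x$, which is impossible.

To list them, apply Sudan's algorithm to the at most $qQ$ points $(x,y)$ with $x$ good and $y\in\Lambda_x$. Each wanted polynomial passes through at least $q/2>2\sqrt{\ell qQ}$ of these. Check each candidate directly. □

**Theorem 5.** *Let $U$ be an optimal prefix machine and let $F$ be a polynomial space table. Then $F(n)$ is computable from $1^n$ in deterministic polynomial time, with nonadaptive queries to $R_U$ of length $O(\log n)$.*

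**Proof.** By passing to the table $(F(1),\ldots,F(n))$, we may restrict $n$ to powers of 2.

For each $I\ge2$ take the scheme of rate $1/I$. For the list $\Phi_n$, of length $s$, let $Q$ be the least power of 2 with $Q\ge In\beta(s)$. Use horizon $Q$, and define $\Gamma$ for the resulting token length. For fixed $I$, the length $e=e(n)$ is $O(\log n)$ and is strictly increasing in $n$.

Let $Y_n$ be the set of strings of length $e(n)$ outside $R_U$, and let $\rho_n$ be its density. Kraft's inequality gives $\sum_n\rho_n\le1$. Call a token *present* if $\Gamma(\tau)\subseteq Y_n$. The present tokens can be enumerated.

Enumerate $\nu_I$ by running one play for each $n$, for as long as it has fewer than $Q$ tokens. If the teacher demands $\tau$, append it and set $\nu_I(y)=2^{1-e}$ for all $y\in\Gamma(\tau)$. If she passes, wait for a present token outside the play and append it.

The play has at most $4\rho_nQ$ foreign tokens. This follows from Lemma 5 if $\rho_n<1/4$, and from the horizon otherwise. Each own token costs at most $2/Q$. By (3),

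$$\|\nu_I\|\le\sum_n\Big(\frac{16\rho_n}I+\frac4{In}\Big)\le\frac{24}I.$$

By Lemma 3, fix $I$ with $2^{-K_U}\ge\nu_I$. Then $K_U(y)<e$ whenever $y\in\Gamma(\tau)$ for an own token $\tau$. So all tokens in the plays are present.

For all but finitely many $n$ we have $\rho_n<1/4$. Then fewer than $Q$ tokens are present. So the play ends with exactly the present tokens, and with the teacher passing.

The reduction queries all strings of length $e(n)$, lists the present tokens by Lemma 5, and runs the referee. The finitely many exceptional values of $F$ are built in. □

The upper bound we need is the theorem of [AFG]: *if a recursive language reduces nonadaptively in polynomial time to $R_U$ for every optimal prefix machine $U$, then it is in PSPACE.*

**Corollary 2.** *In the following, $U$ ranges over the optimal prefix machines. The reductions are deterministic and nonadaptive, and may depend on $U$.*

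(i) *Every language in EXPSPACE reduces to every $R_U$ in time $2^{n^{O(1)}}$.*

(ii) *A recursive language is in $\mathrm{SPACE}(2^{O(n)})$ iff it reduces to every $R_U$ in time $2^{O(n)}$.*

(iii) *A recursive language is in PSPACE ∩ P/poly iff it reduces to every $R_U$ in polynomial time with queries of length $O(\log n)$.*

**Proof.** Let $A$ be decidable in space $2^{O(n^c)}$, with $c\ge1$ an integer. Let $F(t)$ be its characteristic sequence on the strings of length at most $(\log t)^{1/c}$. This is a polynomial space table. Theorem 5, with $t=2^{n^c}$, gives (i) and the forward direction of (ii). For the converse in (ii), apply [AFG] to the unary version of the language.

For (iii), apply Theorem 5 to the table of circuits from Theorem 4. Conversely, [AFG] gives membership in PSPACE, and the answers to all queries of logarithmic length form polynomial advice. □

## 6. Concluding Remarks

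Li and Vitányi pictured their source of examples as a table prepared in advance. For recursive decision problems, and independently of the choice of $\mathbf m$, that picture is exact: the table has polynomial size and takes polynomial space to prepare. By Corollary 2(iii), the same languages arise from queries about the randomness of strings of logarithmic length.

Theorem 2 applies to any learner with access to the examples of Section 1.2, since it uses no labels. Theorem 3 is not a lower bound for learning. A learner may be able to use labeled examples to choose among candidate tables.

Several questions remain.

- Is every language that lies in $\mathrm{BPP}[\mathbf m]$ for all universal $\mathbf m$ recursive? The analogous statement for truth-table reductions to $R_U$ is proved in [CDELM].
- Our exponents grow with the constant in Lemma 3, and so depend on $\mathbf m$. Is this necessary?
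- Does Theorem 3 still hold if the algorithm may read a prefix of an overlong example?
- Does all of PSPACE reduce nonadaptively to every $R_U$ in polynomial time? Corollary 2 settles this for the languages with polynomial size circuits.

## References

[Ad] L. Adleman, Two theorems on random polynomial time, Proc. 19th IEEE FOCS, 1978.

[Al] E. Allender, Curiouser and curiouser: the link between incompressibility and complexity, Proc. Computability in Europe, 2012.

[ABK] E. Allender, H. Buhrman, and M. Koucký, What can be efficiently reduced to the Kolmogorov-random strings?, Ann. Pure Appl. Logic, 138(2006).

[ABKMR] E. Allender, H. Buhrman, M. Koucký, D. van Melkebeek, and D. Ronneburger, Power from random strings, SIAM J. Comput., 35(2006).

[AFG] E. Allender, L. Friedman, and W. Gasarch, Limits on the computational power of random strings, Inform. and Comput., 222(2013).

[BFKL] H. Buhrman, L. Fortnow, M. Koucký, and B. Loff, Derandomizing from random strings, Proc. 25th IEEE Conference on Computational Complexity, 2010.

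[CDELM] M. Cai, R. Downey, R. Epstein, S. Lempp, and J. Miller, Random strings and truth-table degrees of Turing complete c.e. sets, Logical Methods in Computer Science, 10(2014).

[FK] U. Feige and J. Kilian, Making games short, Proc. 29th ACM STOC, 1997.

[H1] S. Hirahara, Unexpected power of random strings, Proc. 11th ITCS, 2020.

[H2] S. Hirahara, Unexpected hardness results for Kolmogorov complexity under uniform reductions, Proc. 52nd ACM STOC, 2020.

[KKNS] I. Keidar, E. Kokoris-Kogias, O. Naor, and A. Spiegelman, All you need is DAG, Proc. ACM PODC, 2021.

[La] L. Lamport, Time, clocks, and the ordering of events in a distributed system, Comm. ACM, 21(1978).

[LV] M. Li and P.M.B. Vitányi, Learning simple concepts under simple distributions, SIAM J. Comput., 20(1991), pp. 911-935.

[LV2] M. Li and P.M.B. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, second edition, Springer-Verlag, 1997.

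[LY] R. Lipton and N. Young, Simple strategies for large zero-sum games with applications to complexity theory, Proc. 26th ACM STOC, 1994.

[M] A. Milovanov, Limit on the computational power of C-random strings, arXiv:2605.16261, 2026.

[P] J. Pérez-Guijarro, On classical advice, sampling advice and complexity assumptions for learning separations, arXiv:2408.13880, 2024.

[RS] R. Rivest and A. Shamir, How to reuse a "write-once" memory, Inform. and Control, 55(1982).

[SM] L. Stockmeyer and A. Meyer, Word problems requiring exponential time, Proc. 5th ACM STOC, 1973.

[Su] M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, J. Complexity, 13(1997).
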